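# The Nucleolus of Every Weighted Matching Game in $n^{1+o(1)}(n+m)$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching game the players are the $n$ vertices of a graph with $m$ edges of nonnegative rational weight, and a coalition is worth the heaviest matching among its members. Biró, Kern and Paulusma compute the nucleolus in $O(n^4)$ time when the core is nonempty. Könemann, Pashkovich and Toth handle all matching games in polynomial time by the ellipsoid method. We give a deterministic, strongly polynomial algorithm that computes the nucleolus of every matching game with $n^{1+o(1)}(n+m)\le n^{3+o(1)}$ arithmetic operations. It uses an almost-linear time minimum cost flow algorithm as a subroutine. Its first part is combinatorial: if the core is empty, it finds a compact description of the least core, taken over the imputations, in $O((nm+n^2\log n)\log n)$ time.

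## 1 Introduction

Suppose that some freight carriers can save money by running joint trips, with two carriers per trip and at most one trip per carrier. They adopt the pairing with the largest total saving and must then divide this sum. Possibly every division leaves some group with less than it could save alone. This already happens for three carriers, any two of which can save the same amount. A natural compromise is to treat the worst-off group as well as possible, then the second worst-off group, and so on. We ask how fast this compromise can be computed, and begin with the definitions that make the question precise.

A *cooperative game* $(N,v)$ has a set $N$ of $n\ge2$ *players* and assigns a *value* $v(S)$ to each *coalition* $S\subseteq N$, where $v(\emptyset)=0$. For $x\in\mathbb R^N$ write $x(S)=\sum_{i\in S}x_i$. The vector $x$ is an *imputation* if $x(N)=v(N)$ and $x_i\ge v(\{i\})$ for all $i$. The *excess* of a coalition $S\ne\emptyset,N$ is $e(S,x)=x(S)-v(S)$. The *core* is the set of imputations without negative excesses. As in [12], the *least core* is the set of imputations whose smallest excess is largest. The *nucleolus* is the imputation whose list of excesses, sorted in nondecreasing order, is lexicographically largest. If there are imputations, it exists and is unique [15]. It belongs to the least core, and to the core whenever that is nonempty.

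**Matching games.** Let $G=(N,E)$ be a simple graph with $m$ edges and weights $w:E\to\mathbb Q_+$. In the *matching game* on $G$, the value $v(S)$ is the largest weight of a matching in $G[S]$. If $G$ is bipartite, one speaks of an *assignment game*. Our running times count arithmetic operations and comparisons. An algorithm is *strongly polynomial* if this count is polynomial in $n$ and all its numbers have encoding length polynomial in that of the input.

Gabow [10] finds a maximum weight matching, and thus $v(N)$, in $O(nm+n^2\log n)$ time. Solymosi and Raghavan [17] compute the nucleolus of an assignment game in $O(n^4)$ time. Biró, Kern and Paulusma extend this by passing to a bipartite duplicate of $G$.

**Theorem 1 ([4]).** *In $O(nm+n^2\log n)$ time one can find a core member of a matching game or conclude that there is none. If there is one, the nucleolus can be found in $O(n^4)$ time.*

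For unit weights and a possibly empty core, Kern and Paulusma [11] give a polynomial-time algorithm, and Hardwick gives a combinatorial $O(n^4)$ algorithm (see the survey [3]). Könemann, Pashkovich and Toth settle the general case with the ellipsoid method.

**Theorem 2 ([12]).** *The nucleolus of a matching game can be computed in polynomial time.*

Aziz and Csáji [1] recently gave a combinatorial polynomial-time algorithm for the nucleon, which is the multiplicative counterpart of the nucleolus.

**Our results and paper organization.** Our main result, Theorem 7, is a deterministic, strongly polynomial algorithm that computes the nucleolus of every matching game in $n^{1+o(1)}(n+m)$ time. Compared with Theorem 1, it needs no assumption on the core, and it saves a factor $n^{1-o(1)}$ on dense graphs and $n^{2-o(1)}$ on sparse graphs. It is within a factor $n^{o(1)}$ of Gabow's bound for computing $v(N)$ alone. The bound relies on the minimum cost flow algorithm of [5], which is an interior point method. All other steps are combinatorial.

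In Section 2 we find the least core of a game with empty core by $O(n\log n)$ shortest path searches. In Section 3 we solve a linear program with difference constraints and one side constraint exactly, using $O(n\log^4n)$ flow computations on small integers. In Section 4 we show that a single such program suffices for the nucleolus.

Several ingredients come from earlier work. That least core members differ by translations on blossoms, and that $O(n+m)$ constraints then determine the nucleolus, was discovered in [12]. Lemmas 1 and 8 are versions of these facts for the blossoms that our algorithm finds. Section 2 also builds on Edmonds' dual variables [7] and on scaling [8]. Rounding combined with proximity goes back to Tardos [18], and Dadush, Natura and Végh [6] develop it for approximate solvers. The layers of independent sets in Section 3 are modelled on Nagamochi and Ibaraki [13] and on Benczúr and Karger [2]. The symmetry argument in Section 4 follows [4], and flows are used in [1] to handle pair constraints with a prescribed total. The new steps are Lemmas 2 and 3 and Propositions 1 and 2.

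## 2 The Least Core of a Matching Game with Empty Core

Let $V(M)$ be the set of players covered by a matching $M$, and let $E(B)$ be the set of edges with both ends in $B$. For $x\in\mathbb R^N_+$ put
$$\varphi(x)=\max\{w(M)-x(V(M)) : M\text{ a matching of }G\},$$
and call $M$ *$x$-optimal* if it attains the maximum. Then $-\varphi(x)=\min_{S\subseteq N}(x(S)-v(S))$. So an imputation is in the core exactly when $\varphi(x)=0$. If the core is empty, the least core consists of the imputations that minimize $\varphi$. We drop the equation $x(N)=v(N)$ and instead minimize
$$\Phi_\alpha(x)=\varphi(x)+(1-\alpha)\,x(N)$$
over $\mathbb R^N_+$, for a suitable $\alpha\in[0,1]$.

**Blossoms.** A single player is a *trivial blossom*. Let $B_1,\dots,B_k$ be disjoint blossoms, with $k\ge3$ odd, that are joined cyclically by $k$ edges. Their union is a *blossom* with *children* $B_1,\dots,B_k$, and the $k$ edges form its *ring*. A *blossom system* $\mathcal B$ consists of a partition of $N$ into blossoms, called *nodes*, together with all their descendants.

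For a blossom $B$ and $i\in B$ we define a matching $M(B,i)$ that covers exactly $B\setminus\{i\}$. Take the ring edges that pair up the children not containing $i$, and continue recursively inside every child. This matching has $(|B'|-1)/2$ edges inside $B'$ whenever $B'$ is $B$ or a descendant of $B$. A *standard matching* is a union of matchings $M(S,i_S)$, one for each node $S$. Every ring edge of a node lies in some standard matching.

A *dual triple* $(\mathcal B,x,z)$ consists of a blossom system, a vector $x\ge0$ and numbers $z_B\ge0$ for the nontrivial blossoms. We require that the *slack*
$$s(ij)=x_i+x_j+\sum_{B\ni i,j}z_B-w(ij)$$
is nonnegative on all edges and zero on all ring edges. Put $Z=\sum_Bz_B(|B|-1)/2$. For a coalition $T$ and a matching $M$ in $G[T]$ we have
$$x(T)-w(M)+Z=x(T\setminus V(M))+\sum_{e\in M}s(e)+\sum_Bz_B\Big(\frac{|B|-1}2-|M\cap E(B)|\Big).\tag{1}$$
All terms on the right are nonnegative. They vanish if $M$ is standard and $T=V(M)$. Hence $\varphi(x)=Z$, and standard matchings are $x$-optimal.

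There are two kinds of *links*. Every edge between two different nodes is a link. In addition, every player $i$ gives a *half-edge*, whose only end is the node containing $i$ and whose slack is $x_i$. The *basic slacks* are the slacks of the links and the numbers $z_S$ of the nontrivial nodes $S$.

Let $t$ assign a real number to each node. *Translating by $t$* means adding $t_S$ to $x_i$ for all $i\in S$, and subtracting $2t_S$ from $z_S$ if $S$ is nontrivial. Edges inside a node keep their slack. So the result is a dual triple if and only if its basic slacks are nonnegative. For a set $H$ of links, let $P(H)$ be the set of translates of $x$ for which all basic slacks are nonnegative and the links of $H$ have slack zero.

**Certificates.** A *certificate* for $\beta\in(0,1]^N$ is a dual triple together with values $y\ge0$ on the links, such that the following holds. Here $H$ is the graph on the nodes formed by the links with positive value.

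- (C1) The values of the links at each node $S$ sum to $1-\beta(S)$.
- (C2) All links of $H$ have slack zero.
- (C3) Each component of $H$ is a tree, or a tree with one extra link that is a half-edge or closes an odd cycle.
- (C4) Each cycle $C$ of $H$ satisfies $y(C)<(|C|-1)/2$.

A component with an extra link is *anchored*, and the half-edge or odd cycle is its *anchor*. A certificate for a number $\alpha$ is one for $\beta\equiv\alpha$.

Suppose that (C1)–(C3) hold and that $y(C)=(|C|-1)/2$ for a cycle $C$ of $H$. Then we can *shrink* $C$, making it the ring of a new node $B$ with $z_B=0$. Its component becomes a tree. Summing (C1) over the nodes of $C$ gives (C1) for $B$.

The next observation follows by removing leaves one at a time and then solving the equations on the odd cycle, if there is one.

**Observation 1.** *Prescribe a sum $b_S$ at every node of a component as in (C3). If the component is anchored, then unique real values on its links realize these sums. For a tree the same holds, provided that its two colour classes have equal total. Each of the following is a sum of terms $\pm b_S$ over distinct nodes, with nodes and signs independent of $b$: the value of a link outside the cycle, twice the value of a cycle edge, and twice the total value of the cycle.*

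We need the following description of the matching polytope, due to Pulleyblank and Edmonds.

**Theorem 3 ([14]).** *A nonnegative vector $y$ on the edges of a graph is a convex combination of matchings if its sum at every vertex is at most $1$, and $y(E(B))\le(|B|-1)/2$ for every odd set $B$ of at least three vertices that induces a 2-connected subgraph.*

**Lemma 1.** *Given a certificate for $\alpha\in(0,1]$, the set of minimizers of $\Phi_\alpha$ over $\mathbb R^N_+$ is $P(H)$.*

*Proof.* Let $x^\circ$ be the vector of the certificate, and let $y_i$ be the value of the half-edge of $i$. By (C1), (C3) and (C4), Theorem 3 applies to $\lambda y$ on the edges of $H$ for some $\lambda>1$. So there is a random matching $M_0$ of $H$ that contains each edge $e$ with probability $y_e$ and is empty with positive probability.

We extend $M_0$ to a matching $M$ of $G$ by adding $M(S,i_S)$ for every node $S$. If $M_0$ covers $S$, then $i_S$ is the covered player. Otherwise we draw $i_S=i$ with probability proportional to $\alpha+y_i$, independently for different nodes. By (C1), player $i$ is uncovered with probability $\alpha+y_i$. Hence every $x\ge0$ satisfies
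$$\Phi_\alpha(x)\ge\mathbb E[w(M)-x(V(M))]+(1-\alpha)x(N)=\mathbb E[w(M)]+\sum_iy_ix_i\ge\mathbb E[w(M)].$$
Equality holds throughout if and only if every possible $M$ is $x$-optimal and $x_i=0$ whenever $y_i>0$. By (1), this is the case for all $x\in P(H)$, and in particular for $x^\circ$.

Conversely, let $x$ be a minimizer, so that equality holds. All standard matchings are possible outcomes of $M$, so they are both $x$-optimal and $x^\circ$-optimal. Comparing two that differ only in the choice of $i_S$ shows that $x-x^\circ$ has a constant value $t_S$ on each node $S$.

Let $ij$ be an edge between two nodes. It can be added to a standard matching that misses $i$ and $j$, so $x_i+x_j\ge w(ij)$. On the other hand, an edge $ij$ of an $x$-optimal matching can be deleted from it, and so satisfies $w(ij)-x_i-x_j\ge0$. Applied to the edges of $H$, this shows that they have slack zero. Applied to a ring edge of a node $S$, it gives $z_S-2t_S\ge0$. Thus $x\in P(H)$. $\square$

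The next lemma is the main step of this section. Its search never has to continue after creating or expanding a blossom.

**Lemma 2.** *Let $1/\delta$ be a positive integer. Let $\beta,\beta'\in(0,1]^N$ consist of multiples of $\delta$ and differ in a single entry, by $\delta$. A certificate for $\beta$ can be turned into one for $\beta'$ in $O(m+n\log n)$ time.*

*Proof.* Let $\beta'_i=\beta_i-\sigma\delta$ with $\sigma=\pm1$. Let $R$ be the node containing $i$, and let $K$ be its component in $H$. We must change the sum at $R$ by $\sigma\delta$.

If $K$ is a tree, we first extend it to an anchored graph by a search. Give $R$ the sign $\sigma$, and let signs alternate along $K$. Translate continuously, lowering $t_S$ at unit rate on positive nodes and raising it at unit rate on negative nodes. The links of $K$ and $H$ keep slack zero. We pause as soon as a decreasing basic slack is zero. There are four cases.

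- (a) It belongs to an edge from a positive node to a node outside $K$. Add this edge to $K$, together with the whole component of $H$ at its other end. If that component is anchored, stop. Otherwise extend the signs and continue.
- (b) It belongs to an edge between two positive nodes. Add this edge, which closes an odd cycle, and stop.
- (c) It belongs to a half-edge at a positive node. Add this half-edge and stop.
- (d) It is $z_S$ for a negative node $S$. Replace $S$ by its children $B_1,\dots,B_k$, add its ring $C$ to $K$, and stop.

We call the single link found in (a), (b) or (c) *new*. It has value zero. In case (d) we assign values to the ring as follows. Let $\rho_j$ be $\beta(B_j)$ plus the values of the old links that end in $B_j$. Then $\rho_j>0$ and $\sum_j\rho_j=1$. Give $C$ the values $\sum_j\rho_j\chi_j$, where $\chi_j$ is the incidence vector of the matching of $C$ that misses only $B_j$. Then (C1) holds at the children, all ring edges have positive value, and $y(C)=(|C|-1)/2$.

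Some basic slack is always decreasing, so the search does stop. This is clear if there is a positive node. Otherwise $\sigma=-1$ and $K$ consists of $R$ alone, so $\beta(R)=1$. As $\beta_i<1$, the node $R$ is nontrivial, and $z_R$ decreases.

Now $K$ is anchored. Let $d$ be the values on $K$ with sum $\sigma$ at the node containing $i$ and sum zero at all other nodes. They alternate $\sigma,-\sigma,\dots$ along the path to the anchor, including the half-edge if there is one. On an anchor cycle $C$ they are $\pm\frac12$, with $d(C)=\pm\frac12$. Elsewhere they are zero. Put $y'=y+\delta d$. Then $y'$ satisfies (C1) for $\beta'$, as well as (C2) and (C3).

We check that $y'\ge0$. By Observation 1, $y$ is a multiple of $\delta/2$ on the cycle and a multiple of $\delta$ on the other links of $K$. So no positive value becomes negative, and only the new links remain. Direct the search tree away from $R$. On each edge of the path to the anchor, $d$ equals the sign of the tail. In case (b), $d$ equals half the sign of the tail on the tree edges of the cycle, and $+\frac12$ on the closing edge. In case (c), $d=+1$ on the half-edge. Since the new edges of type (a) have positive tails, $d\ge0$ on all new links.

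Next we check (C4) for an anchor cycle $C$. In case (d) the node $S$ was negative, so $d(C)=-\frac12$ and (C4) holds for $y'$. In all other cases $y(C)<(|C|-1)/2$. For an old cycle this is (C4). In case (b) the closing edge has value zero, and the other edges of $C$ are covered by $(|C|-1)/2$ nodes, each with sum below $1$. Since $2y(C)$ is a multiple of $\delta$, we obtain $y'(C)\le(|C|-1)/2$. If equality holds and $y'$ is positive on $C$, we shrink $C$. The result is a certificate for $\beta'$.

A node never changes its sign during the search. So we can proceed as in Dijkstra's algorithm. We record when each node joins $K$, scan its links once at that time, and carry out the translation at the end. For every node outside $K$, the time of its first event (a) is kept in a Fibonacci heap [9]. For (b)–(d) a running minimum suffices. This takes $O(m+n\log n)$ time, and the remaining work takes $O(n+m)$ time. $\square$

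Let $\mathcal F$ be the set of fractions in $[0,1]$ with denominator at most $n$.

**Lemma 3.** *Let $x$ be the vector of a certificate for $\alpha\notin\mathcal F$. Let $\alpha'\in[0,1]$ be such that no member of $\mathcal F$ lies strictly between $\alpha$ and $\alpha'$. Then $x$ minimizes $\Phi_{\alpha'}$. If $\alpha'>0$, a certificate for $\alpha'$ can be found in $O(n+m)$ time.*

*Proof.* Keep the dual triple and $H$, and prescribe the sums $b_S=1-\xi|S|$ for a variable $\xi$. A sum of terms $\pm b_S$ over distinct nodes has the form $g+h\xi$ with integers $g,h$ and $|h|\le n$. Unless it vanishes identically, it has no zero in $[0,1]\setminus\mathcal F$.

The condition for trees in Observation 1 holds at $\xi=\alpha$, and hence for all $\xi$. The values of the links of $H$ and the numbers $|C|-1-2y(C)$ are positive at $\alpha$, and hence nonnegative at $\alpha'$. If $\alpha'>0$, we drop the links of value zero and shrink where necessary. This gives a certificate for $\alpha'$ with the same $x$, and Lemma 1 applies. The case $\alpha'=0$ follows by taking the limit. $\square$

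**Theorem 4.** *For a matching game with empty core, a combinatorial, strongly polynomial algorithm finds in $O((nm+n^2\log n)\log n)$ time a least core member and a certificate for some $\alpha\in(0,1)$ such that the least core is $\{x\in P(H):x(N)=v(N)\}$.*

*Proof.* Compute $v(N)$. Trivial blossoms, $y=0$ and $x\equiv\max_ew(e)$ form a certificate for $1$, and $x(N)\ge v(N)$. We bisect the interval $[\alpha^-,\alpha^+]=[0,1]$. The $h$-th midpoint differs by $\delta=2^{-h}$ from the value treated last, so $n$ applications of Lemma 2 give a certificate for it. The midpoint becomes $\alpha^+$ if its vector satisfies $x(N)\ge v(N)$, and it becomes $\alpha^-$ otherwise. We store the certificates of the endpoints and denote their vectors by $x^+$ and $x^-$.

After $O(\log n)$ steps the interval is shorter than $1/n^2$, so it contains at most one member of $\mathcal F$. Let $\alpha$ be this member, or $\alpha^+$ if there is none. Each positive endpoint equals $\alpha$ or satisfies the assumptions of Lemma 3. In particular $x^+$ minimizes $\Phi_\alpha$.

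If $\alpha=0$, then $\varphi(x^+)+x^+(N)\le\Phi_0(0)=v(N)$, which puts $x^+$ in the core. So $\alpha>0$, and hence $\alpha^->0$. We obtain a certificate for $\alpha$, and $x^-$ also minimizes $\Phi_\alpha$. Some convex combination of $x^-$ and $x^+$ is an imputation, and it lies in $P(H)$ by Lemma 1. On imputations, $\Phi_\alpha$ and $\varphi$ differ by a constant. So the least core is as stated. Also $\alpha<1$, because $\varphi$ vanishes at all minimizers of $\Phi_1$.

We have used Lemma 2 $O(n\log n)$ times. Each use at most doubles the common denominator of $x,z,w$ and at most triples the largest entry of $x$ and $z$. So all numbers have polynomial length. $\square$

## 3 Maximizing the Smallest Slack under a Side Constraint

A *network* is a strongly connected digraph $(U,A)$ without loops, with $k\le2n+1$ vertices and $O(n+m)$ arcs, possibly parallel. It comes with a root $o$, rational arc costs $c$, a rational number $b$, and a vector $a\in\mathbb Z^U$ with $a(U)=0$ and $\|a\|_1\le2n$. A *potential* is a vector $p\in\mathbb R^U$ with $p_o=0$. It gives the arc $e=(u,u')$ the *slack* $s_e(p)=c_e+p_u-p_{u'}$.

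We recall flow duality. If there is no negative cycle, then
$$\max\{a\cdot p: s(p)\ge0\}=\min\{c\cdot f: f\ge0\text{ has net inflow }a_u\text{ at each }u\in U\}.\tag{2}$$
Moreover, optimal potentials have slack zero on the support of every optimal flow. A *small flow computation* solves a minimum cost flow problem with $O(n)$ vertices, $O(n+m)$ arcs, and integer costs, demands and capacities bounded by a fixed polynomial in $n$.

In this section $a\ne0$. We solve the following program in the $k$ variables $q=(p,\varepsilon)$:
$$\max\ \varepsilon\quad\text{subject to}\quad r_e(q):=s_e(p)-\varepsilon\ge0\ \ (e\in A),\qquad r_*(q):=a\cdot p-b\ge0.\tag{3}$$
We call the functions $r_e$, for $e\in A\cup\{*\}$, the *rows*, and their constant terms the *data*. Independence, span, rank and bases of rows refer to their linear parts.

For all data, (3) is feasible because $a\ne0$. By strong connectivity, $\varepsilon$ is bounded above, and the feasible potentials for a fixed $\varepsilon$ form a bounded set. We break ties by maximizing first $a\cdot p$ and then $p(U)$. This singles out one vertex $q^*=(p^*,\varepsilon^*)$, because the optimal potentials in (2) are described by difference constraints and hence are closed under coordinatewise maxima.

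Let $\|\cdot\|$ be the maximum norm and put $\gamma=(2n+1)^3$.

**Lemma 4.** *Let $q,q'$ be two points, and put $d_e=|r_e(q)-r_e(q')|$.*

1. *Every row $e$ satisfies $d_e\le\gamma\|q-q'\|$.*
2. *Every basis $I$ satisfies $\|q-q'\|\le\gamma\max_{f\in I}d_f$.*
3. *If an independent set $I$ spans the row $e$, then $d_e\le\gamma^2\max_{f\in I}d_f$.*
4. *Changing each datum by at most $\delta$ moves $q^*$ by at most $\gamma\delta$.*

*Proof.* Part 1 is clear. Expand any subdeterminant along the row $*$ and the column of $\varepsilon$. What remains is totally unimodular, so the subdeterminant is at most $2nk$ in absolute value. Cramer's rule now gives part 2. For part 3, extend $I$ to a basis. Take the vector on which the linear parts of $I$ have the same values as on $q-q'$, and on which those of the other basis rows vanish. Then apply parts 2 and 1 to it.

For part 4, note that $q^*$ is the unique maximizer of $\varepsilon+\lambda\,a\cdot p+\lambda^2p(U)$ for all small $\lambda>0$. So it is the basic solution of a basis that is dual feasible for all small $\lambda$. Dual feasibility does not involve the data. Hence this basis yields $q^*$ for all data for which its basic solution is feasible, and these data form a closed convex set. Thus a segment between two data vectors is covered by finitely many closed intervals, on each of which one basis yields $q^*$. On each interval we apply the bound on the inverse from part 2. $\square$

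**Lemma 5.** *There is a procedure, called a* probe, *that takes a point $q$ and a radius $\Delta>0$, and either fails or returns a point $q'$ with $\|q'-q^*\|\le\Delta/(4\gamma^2)$. It does not fail if $\|q-q^*\|\le\Delta$. It uses $O(\log n)$ small flow computations and $O((n+m)\log n)$ further time.*

*Proof.* We first show how to find $q^*$ exactly if the data are integers bounded by a polynomial in $n$. Then $\varepsilon^*$ is polynomially bounded and has denominator at most $\gamma$. We have $\varepsilon\le\varepsilon^*$ if and only if the costs $c-\varepsilon$ admit no negative cycle and give (2) a value of at least $b$. After clearing denominators, two small flow computations decide this: a circulation problem with unit capacities, and (2) with capacities equal to the total demand. So $O(\log n)$ bisection steps, followed by a continued fraction expansion, give $\varepsilon^*$.

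Scale $c-\varepsilon^*$ to integers of absolute value at most $C$, where $C\ge1$ is polynomially bounded. The vertices of the polytope of potentials in (2) are then integral and have norm at most $kC$. So the scaled $p^*$ maximizes $\Lambda\,a\cdot p+p(U)$ over this polytope, where $\Lambda=2k^2C+1$. This is problem (2) with demands $\Lambda a+\mathbf 1-k\chi_o$, where $\chi_o$ is the unit vector of the root. Computing modulo $\Lambda$, we see that no nonempty proper subset of $U$ has total demand zero. Hence the support of an optimal flow connects $U$, and it determines $p^*$.

Now let the data be arbitrary. Move the origin to $q$, so that the data become $r_e(q)$. If one of them is below $-\gamma\Delta$, we fail. In that case $\|q^*\|>\Delta$ by Lemma 4(1). Otherwise round all data up to multiples of $\delta=\Delta/(4\gamma^3)$. By Lemma 4(4), the solution $q''$ of the rounded program satisfies $\|q''-q^*\|\le\Delta/(4\gamma^2)$.

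Next lower all data above $3\gamma\Delta$ to $3\gamma\Delta$. In units of $\delta$, the truncated data are integers of absolute value at most $12\gamma^4$, and each is found from $r_e(q)$ with $O(\log n)$ comparisons. Compute the solution $q'$ of the truncated program. Return it if $\|q'\|\le2\Delta$, and fail otherwise.

The rounded and the truncated program have the same feasible points of norm below $3\Delta$. By convexity, $q'=q''$ as soon as one of these two points has norm at most $2\Delta$. This proves both assertions. $\square$

**Lemma 6.** *Given a point $q$ and an integer $g\ge1$, we can decide whether $q=q^*$ and, if not, find $q'$ and $\Delta$ with $\|q'-q^*\|\le\Delta\le\gamma^{-g}\|q-q^*\|$. This takes $O(g+\log n)$ probes and $O((n+m)\log n)$ further time.*

*Proof.* Put $\rho=\|q-q^*\|$. Let $\Delta^*$ be the maximum of $\gamma|r_e(q)|$ over a basis of rows that vanish at $q^*$. Lemma 4 gives $\rho\le\Delta^*\le\gamma^2\rho$. Sort the distinct nonzero numbers $\gamma|r_e(q)|$, over all rows, as $\Delta_1<\Delta_2<\cdots$. If there are none, then $\rho=0$. Otherwise the probe at $q$ with the largest of these radii succeeds. Binary search finds an index $j$ such that the probe with radius $\Delta_j$ succeeds, while $j=1$ or the probe with radius $\Delta_{j-1}$ fails.

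Let $q'$ be the point returned and put $\Delta=\Delta_j/(4\gamma^2)$. If $\rho=0$, then $\|q'-q\|\le\Delta$. If $\rho>0$, then $\Delta^*$ occurs in the list and exceeds every failing radius. Hence $\Delta_j\le\Delta^*$, which gives $\Delta\le\rho/4$ and $\|q'-q\|\ge3\Delta$. So we can tell the two cases apart. In the second case we make $g$ more probes, each at the latest point and with the latest error bound as radius. $\square$

Lemma 6 corrects a guess $q$ up to a small fraction of its error, however small that error is. A wrong guess will therefore reveal arcs whose rows do not vanish at $q^*$. We form our guesses as medians over many disjoint sets of arcs, so that a wrong guess reveals many such arcs.

**Proposition 1.** *The solution $q^*$ of (3) can be found deterministically with $O(n\log^4n)$ small flow computations and $O(n(n+m)\log^4n)$ further time, using numbers of polynomial length.*

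*Proof.* We maintain a set of *live* arcs, partitioned into *levels* $J_0,\dots,J_L$, where $L=\lceil\log_2(|A|/k)\rceil$. At the start $J_L=A$. Arcs only move down or cease to be live, and every arc with $r_e(q^*)=0$ will remain live. Probes always refer to the full program (3). The algorithm works in rounds of three steps.

*Step 1.* We build an independent set $I$ and an estimate $\tau_e$ of $r_e(q^*)$ for each $e\in I$. Start with $I=\emptyset$. For $i=L,\dots,0$, put $K=2^i$ and repeat the following *stage* until $I$ spans $J_i$.

- For $j=1,\dots,K$, choose a maximal set $F_j\subseteq J_i\setminus(I\cup F_1\cup\dots\cup F_{j-1})$ such that $I\cup F_j$ is independent. By maximality, each $I\cup F_j$ spans $F_K$.
- For each $j$, find a point $q^j$ with $r_e(q^j)=\tau_e$ on $I$ and $r_e(q^j)=0$ on $F_j$. For $e\in F_K$, let $\tau_e$ be a median of $r_e(q^1),\dots,r_e(q^K)$.
- If $|F_K|<|F_1|/2$, move all arcs of $J_i$ that are not spanned by $I\cup F_K$ to $J_{i-1}$. This cannot happen for $i=0$.
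- Add $F_K$ to $I$.

*Step 2.* Now $I$ spans all live arcs. The rows that vanish at $q^*$ have rank $k$. So either $I$ is a basis, or $I\cup\{*\}$ is a basis and $r_*(q^*)=0$. In the latter case add $*$ to $I$, with $\tau_*=0$. Let $q$ be the point with $r_e(q)=\tau_e$ on $I$.

*Step 3.* Let $\ell$ be the number of stages in this round, and apply Lemma 6 with $g=2\ell+3$. If $q=q^*$, stop. Otherwise discard all live arcs with $r_e(q')>\gamma\Delta$. By Lemma 4(1), no arc with $r_e(q^*)=0$ is discarded.

*Claim 1. A round has $O(\log^2n)$ stages. During the whole algorithm, at most $2^{i+2}k$ arcs ever belong to $J_i$.*

Write $J_{\ge i}=J_i\cup\dots\cup J_L$. In a stage at level $i$, the set $I$ is contained in $J_{\ge i}$ and spans the higher levels. So $|F_1|=\operatorname{rank}(J_{\ge i})-|I|$. A stage that moves arcs is the last one at its level, and any other stage at least halves this number. This proves the first assertion.

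By maximality of $F_K$, the arcs moved in a stage lie in $F_1\cup\dots\cup F_K$. So there are at most $K|F_1|\le2K(|F_1|-|F_K|)$ of them, and the move lowers the rank of $J_{\ge i}$ by $|F_1|-|F_K|$. The set $J_{\ge i}$ never grows. Hence at most $2^{i+1}k$ arcs ever move from $J_i$ to $J_{i-1}$. As $|A|\le2^Lk$, Claim 1 follows.

*Claim 2. Every round except the last discards, for some $i$, at least $2^{i-1}$ arcs that have belonged to $J_i$.*

Put $\theta=2\gamma\Delta$, and call an arc *bad* if $r_e(q^*)>\theta$. By Lemma 4(1), all bad live arcs are discarded. The sets $F_j$ of a stage are disjoint. So it suffices to find a stage in which at least half of them contain a bad arc.

Suppose there is no such stage. We show by induction that $|\tau_e-r_e(q^*)|\le\gamma^{2h}\theta$ on $I$ after $h$ stages. In stage $h$, consider a set $F_j$ without bad arcs. Then $|r_e(q^j)-r_e(q^*)|\le\gamma^{2h-2}\theta$ on $I\cup F_j$. By Lemma 4(3), this difference is at most $\gamma^{2h}\theta$ on $F_K$. This holds for more than half of the indices $j$, so it holds for the medians. The induction is complete.

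Lemma 4(2) and the choice of $g$ now give
$$\|q-q^*\|\le\gamma^{2\ell+1}\theta=2\gamma^{2\ell+2}\Delta\le\tfrac2\gamma\|q-q^*\|.$$
This contradicts $q\ne q^*$ and proves Claim 2.

By the two claims there are at most $8k(L+1)+1=O(n\log n)$ rounds. Each makes $O(\log^2n)$ probes. The stated bounds follow if a stage takes $O((n+m)\log n)$ time, which we now show.

A linear dependence among arcs is a circulation, with entries of either sign, whose entries sum to zero. So a set of arcs is independent exactly when it is a forest, or has a single cycle and this cycle has different numbers of forward and backward arcs. For each $I\cup F_j$ we keep a spanning forest. At every vertex we store its component and the signed length of its path from a representative of that component. When two components merge, we relabel the smaller one. Then a span test takes constant time, and all updates take $O(k\log k)$ time for each $j$.

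We scan $J_i$ and put each arc into the first $F_j$, if any, for which $I\cup F_j$ does not span it. The spans stay nested, so binary search finds this $j$. Each point $q^j$ is found in $O(k)$ time by expressing the potentials along the forest in terms of $\varepsilon$, using the cycle to determine $\varepsilon$, and setting free variables to zero. The point $q$ is found in the same way, with at most two unknowns left after the substitution. Since $Kk\le2|A|$, a stage takes $O((n+m)\log n)$ time.

Finally, the numbers of a round are computed afresh from the input. A stage multiplies their common denominator by at most $K$ subdeterminants, and their magnitude by $n^{O(1)}$. A probe moves its argument by $\Delta$ times a vector of fractions with $O(\log n)$ bits. So all lengths are polynomial. $\square$

## 4 The Nucleolus of a Matching Game

We use two known algorithms. A potential is *balanced* if, for every nonempty proper subset of $U$, the smallest slack of an entering arc equals the smallest slack of a leaving arc. This notion is due to Schneider and Schneider [16]. The first algorithm is by Young, Tarjan and Orlin.

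**Theorem 5 ([19]).** *A balanced potential of a strongly connected digraph with $O(n)$ vertices and $O(n+m)$ arcs can be found in $O(nm+n^2\log n)$ time.*

**Theorem 6 ([5]).** *There is a deterministic algorithm that finds an exact minimum cost flow in a digraph with $m'$ arcs and polynomially bounded integer demands, costs and capacities in $(m')^{1+o(1)}$ time.*

Given a finite list of affine functions on a convex set $X$, call $x\in X$ *best* if its values, sorted in nondecreasing order, are lexicographically largest. The next lemma is the usual uniqueness argument for the nucleolus.

**Lemma 7.** *Let $x$ be best and let $x'\in X$. Suppose that the list $\mathcal G$ of functions $g$ with $g(x)\ne g(x')$ is nonempty. Then $\min_{g\in\mathcal G}g(x)>\min_{g\in\mathcal G}g(x')$. In particular, two best points agree on all functions.*

*Proof.* Otherwise, at the midpoint of $x$ and $x'$, all functions in $\mathcal G$ exceed $\min_{g\in\mathcal G}g(x)$. The other functions keep their values, so the midpoint is better than $x$. $\square$

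For potentials, "best" always refers to the list of arc slacks. By strong connectivity, the potentials whose slacks are at least a given number form a compact set. So every nonempty affine set of potentials has a best member, which is unique by Lemma 7.

Fixing the slacks of some arcs at consistent values amounts to *contracting* these arcs. Each component that they form becomes one vertex, the entries of $a$ are added up, and $c$ and $b$ are shifted. Loops have constant slack and are deleted. The result is again a network.

We now show that a side constraint has to be dealt with only once in the lexicographic optimization.

**Proposition 2.** *Suppose that a network has a potential with $a\cdot p=b$. The best such potential can be found in $O((nm+n^2\log n)\log n)$ time plus the time for solving at most one program (3). If a balanced potential satisfies $a\cdot p=b$, then it is the best one.*

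*Proof.* Compute a balanced potential $p^\circ$, put $\sigma_e=s_e(p^\circ)$, and define
$$Q(\varepsilon)=\{p: s_e(p)\ge\min(\sigma_e,\varepsilon)\text{ for all }e\in A\}.$$
These polytopes contain $p^\circ$ and shrink as $\varepsilon$ grows.

*Claim 1. If $p\in Q(\varepsilon)$ and $\sigma_e\le\varepsilon$, then $s_e(p)=\sigma_e$.*

Consider the vertices reachable from the head of $e$ along arcs $f$ with $\sigma_f\le\sigma_e$. They include the tail of $e$, as otherwise this set would violate the balance condition. So $e$ lies on a directed cycle of such arcs. On this cycle $s_f(p)\ge\sigma_f$, and the sum of the slacks does not depend on $p$. This proves Claim 1.

*Claim 2. Every $\hat p\in Q(\varepsilon)$ is lexicographically better than every $p\notin Q(\varepsilon)$.*

Let $\mu$ be the least value of $s_e(p)$ among the arcs with $s_e(p)<\min(\sigma_e,\varepsilon)$. Then $\mu<\varepsilon$, and both potentials lie in $Q(\mu)$. By Claim 1 they agree on the arcs with $\sigma_e\le\mu$. On all other arcs $\hat p$ has slack above $\mu$, while $p$ has slack $\mu$ on one of them. This proves Claim 2.

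For $\varepsilon\ge\max_e\sigma_e$ we have $Q(\varepsilon)=\{p^\circ\}$. So $p^\circ$ is the best of all potentials, and we are done if $a\cdot p^\circ=b$. Otherwise we may assume that $a\cdot p^\circ<b$, after changing the signs of $a$ and $b$ if necessary.

Let $h(\varepsilon)$ be the maximum of $a\cdot p$ over $Q(\varepsilon)$. This function is nonincreasing. It is at least $b$ for very negative $\varepsilon$, and below $b$ for $\varepsilon\ge\max_e\sigma_e$. By compactness there is a largest $\varepsilon^*$ with $h(\varepsilon^*)\ge b$. In fact $h(\varepsilon^*)=b$. Otherwise take $p\in Q(\varepsilon^*)$ with $a\cdot p>b$ and move it slightly towards $p^\circ$. Then all arcs with $\sigma_e>\varepsilon^*$ have slack above $\varepsilon^*$, contrary to the choice of $\varepsilon^*$.

We compute $\varepsilon^*$ as follows. A value $h(\varepsilon)$ is given by (2) with costs $c_e-\min(\sigma_e,\varepsilon)$. The demands are integers and at most $n$ units are sent, so successive shortest paths [8,9] solve this problem in $O(nm+n^2\log n)$ time. Binary search with $O(\log n)$ evaluations finds consecutive members $\sigma'<\sigma''$ of $\{-\infty\}\cup\{\sigma_e:e\in A\}$ with $\sigma'\le\varepsilon^*<\sigma''$.

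Contract the arcs with $\sigma_e\le\sigma'$, fixing their slacks at $\sigma_e$. By Claim 1, for $\sigma'\le\varepsilon\le\sigma''$ the set $Q(\varepsilon)$ consists of the potentials of the contracted network whose slacks are all at least $\varepsilon$. The contracted vector $a$ is nonzero, since $a\cdot p$ is not constant on $Q(\varepsilon^*)$. Hence $\varepsilon^*$ is the optimal value of (3) for the contracted network.

Return to the original network, and compute an optimal flow $f$ for $h(\varepsilon^*)$. Let $Y$ be the affine set of potentials with $s_e(p)=\min(\sigma_e,\varepsilon^*)$ whenever $f_e>0$. On $Y$ we have
$$a\cdot p=\sum_ef_e\,(c_e-s_e(p))=h(\varepsilon^*)=b.$$
The potential that we seek lies in $Q(\varepsilon^*)$ by Claim 2. It maximizes $a\cdot p$ there, so it lies in $Y$. Hence it is the best potential in $Y$. We find it by contracting the support of $f$ and applying Theorem 5 once more. $\square$

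We return to the game. If the core is empty, we take the dual triple $(\mathcal B,x^\circ,z)$ and the links $H$ of Theorem 4. Otherwise we take trivial blossoms and a core member $x^\circ$, and let $H$ consist of a maximum weight matching and the half-edges of the players that it misses. Then $P(H)$ is the core. In both cases put
$$X=\{x\in P(H):x(N)=v(N)\}.$$
This polytope of imputations contains the nucleolus, and $\varphi$ has a constant value $\varphi^*$ on it. The basic slacks are affine functions on $X$. Moreover, every trivial node meets a link of $H$. For an empty core this follows from (C1) and $\alpha<1$.

**Lemma 8.** *The nucleolus is the unique point of $X$ that is best for the list of basic slacks.*

*Proof.* Let $x\ne x'$ be points of $X$. We claim that
$$\min\{g(x):g\text{ a basic slack},\ g(x)\ne g(x')\}=\varphi^*+\min\{e(T,x):x(T)\ne x'(T)\}.\tag{4}$$
Every coalition on the right differs from $\emptyset$ and $N$.

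Let $x(T)\ne x'(T)$, and apply (1) to a maximum weight matching of $G[T]$. On $X$, this expresses $e(T,\cdot)+\varphi^*$ as a nonnegative constant plus a nonnegative integer combination of basic slacks. One of the slacks $g$ that occur has $g(x)\ne g(x')$, and it satisfies $g(x)\le e(T,x)+\varphi^*$. This proves "$\le$" in (4).

Conversely, every basic slack $g$ coincides on $X$ with $x(T)-w(M)+\varphi^*$ for some coalition $T$ and matching $M$ in $G[T]$. For the half-edge of $i$, take a standard matching $M$ that misses $i$, and $T=V(M)\cup\{i\}$. For an edge, add it to a standard matching that misses its ends, and take $T=V(M)$. For $z_S$, delete a ring edge of $S$ from a standard matching, and take $T=V(M)$. If $g(x)\ne g(x')$, then $x(T)\ne x'(T)$. Also $e(T,x)+\varphi^*\le g(x)$, because $v(T)\ge w(M)$. This proves (4).

Let $\eta$ be the nucleolus and let $\xi$ be best for the basic slacks. Suppose that $\eta\ne\xi$. By Lemma 7, the left side of (4) is larger for $(x,x')=(\xi,\eta)$ than for $(\eta,\xi)$, while the right side is smaller. This is a contradiction. $\square$

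**Theorem 7.** *The nucleolus of a matching game on a graph with $n$ vertices, $m$ edges and nonnegative rational weights can be computed by a deterministic, strongly polynomial algorithm in $n^{1+o(1)}(n+m)$ time. More precisely, $O(n\log^4n)$ small flow computations and $O(n(n+m)\log^4n)$ further time suffice. If the core is nonempty, then $O(nm+n^2\log n)$ time suffices.*

*Proof.* We obtain the description of $X$ from Theorems 1 and 4 and from [10]. We then duplicate the nodes. The network has a root $o$ and two vertices $S',S''$ for every node $S$. A translation $t$ corresponds to the *symmetric* potential with $p_{S'}=t_S$ and $p_{S''}=-t_S$. Each basic slack gives two arcs of cost $c$, where $c$ is its value at $t=0$:

| Basic slack | Arcs |
|---|---|
| $c+t_S$ (half-edge at $S$) | $(S',o)$ and $(o,S'')$ |
| $c+t_S+t_T$ (edge between $S$ and $T$) | $(S',T'')$ and $(T',S'')$ |
| $c-2t_S$ (nontrivial node $S$) | two copies of $(S'',S')$ |

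For each link of $H$ we also add the reverses of its two arcs, with cost $-c$. We put $a_{S'}=|S|$, $a_{S''}=-|S|$, $a_o=0$ and $b=2(v(N)-x^\circ(N))$.

The digraph is strongly connected. Indeed, the arcs $(S',o)$ and $(o,S'')$ are always present. A nontrivial node has the arc $(S'',S')$. A trivial node meets a link of $H$, whose reversed arcs yield paths from $o$ to $S'$ and from $S''$ to $o$. So we have a network.

The points of $X$ correspond to the symmetric potentials with nonnegative slacks and $a\cdot p=b$. The slack list of such a potential consists of two copies of the basic slacks and a fixed number of zeros.

Let $p$ be the best potential with $a\cdot p=b$. Its slacks are nonnegative because $X\ne\emptyset$. The map that replaces each pair $(p_{S'},p_{S''})$ by $(-p_{S''},-p_{S'})$ preserves $a\cdot p$ and permutes the slacks. As $p$ is unique, it is symmetric. So $p$ corresponds to the best point of $X$, which is the nucleolus by Lemma 8. Propositions 1 and 2 compute $p$ within the stated bounds. By Theorem 6, a small flow computation takes $(n+m)^{1+o(1)}$ time. Since $m\le n^2$, the total is $n^{1+o(1)}(n+m)$.

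Finally, let the core be nonempty. The balanced potential is the best of all potentials. By the same argument it is symmetric and has nonnegative slacks. So it corresponds to a point of $P(H)=X$ and satisfies $a\cdot p=b$. In this case one application of Theorem 5 gives the nucleolus. $\square$

## 5 Future Research

Apart from the single program (3), our algorithm is combinatorial and takes $O((nm+n^2\log n)\log n)$ time. Any combinatorial minimum cost flow algorithm may replace Theorem 6, at the price of a larger bound. We do not know whether (3) can be solved combinatorially in $n(n+m)\log^{O(1)}n$ time. A positive answer would give the same bound for the nucleolus of every matching game.

## References

1. Aziz, H., Csáji, G.: Computing the nucleon of matching games. arXiv:2610.29731 (2026)
2. Benczúr, A.A., Karger, D.R.: Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In: Proceedings of STOC 1996, pp. 47–55 (1996)
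3. Benedek, M., Biró, P., Johnson, M., Paulusma, D., Ye, X.: The complexity of matching games: a survey. J. Artificial Intelligence Res. 77, 459–485 (2023)
4. Biró, P., Kern, W., Paulusma, D.: On solution concepts for matching games. In: TAMC 2010. LNCS, vol. 6108, pp. 117–127 (2010). Journal version: Computing solutions for matching games. Internat. J. Game Theory 41, 75–90 (2012)
5. van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A.: A deterministic almost-linear time algorithm for minimum-cost flow. In: Proceedings of FOCS 2023, pp. 503–514 (2023)
6. Dadush, D., Natura, B., Végh, L.A.: Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. In: Proceedings of FOCS 2020, pp. 931–942 (2020)
7. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards 69B, 125–130 (1965)
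8. Edmonds, J., Karp, R.M.: Theoretical improvements in algorithmic efficiency for network flow problems. J. ACM 19, 248–264 (1972)
9. Fredman, M.L., Tarjan, R.E.: Fibonacci heaps and their uses in improved network optimization algorithms. J. ACM 34, 596–615 (1987)
10. Gabow, H.N.: Data structures for weighted matching and nearest common ancestors with linking. In: Proceedings of SODA 1990, pp. 434–443 (1990)
11. Kern, W., Paulusma, D.: Matching games: the least core and the nucleolus. Math. Oper. Res. 28, 294–308 (2003)
12. Könemann, J., Pashkovich, K., Toth, J.: Computing the nucleolus of weighted cooperative matching games in polynomial time. Math. Program. 183, 555–581 (2020)
13. Nagamochi, H., Ibaraki, T.: A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. Algorithmica 7, 583–596 (1992)
14. Pulleyblank, W., Edmonds, J.: Facets of 1-matching polyhedra. In: Hypergraph Seminar. Lecture Notes in Math., vol. 411, pp. 214–242. Springer (1974)
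15. Schmeidler, D.: The nucleolus of a characteristic function game. SIAM J. Appl. Math. 17, 1163–1170 (1969)
16. Schneider, H., Schneider, M.H.: Max-balancing weighted directed graphs and matrix scaling. Math. Oper. Res. 16, 208–222 (1991)
17. Solymosi, T., Raghavan, T.E.S.: An algorithm for finding the nucleolus of assignment games. Internat. J. Game Theory 23, 119–143 (1994)
18. Tardos, É.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. 34, 250–256 (1986)
19. Young, N.E., Tarjan, R.E., Orlin, J.B.: Faster parametric shortest path and minimum-balance algorithms. Networks 21, 205–221 (1991)
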